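# On Dimension-Free Thresholds for Elimination in Bandit Fixed-Confidence Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination stopping rules discard the alternatives to an answer piece by piece, whereas the log-likelihood ratio (LLR) rule discards them all at once. Tirinzoni and Degenne showed that, at a common threshold, full elimination stops no later than selective elimination, which stops no later than the LLR rule. We ask whether these rules need a common threshold, and find that they do not. In Gaussian linear bandits with half-space pieces, we prove that (1) under periodic sampling, selective elimination is correct with a threshold independent of the dimension and of the numbers of arms, answers and pieces; (2) with infrequent resets, the threshold $\log(t^2(t+1)/\delta)$ suffices for every sampling rule that does not look at the tested observations; and (3) full elimination can require a threshold of order $d$, even for best arm identification under periodic sampling. At equal confidence the known ordering can therefore reverse, by a factor of order $d/\log d$.

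## 1 Introduction

In fixed-confidence identification, a learner draws noisy samples from $K$ arms until it can answer a query about their means with error probability at most $\delta$. Most algorithms stop when a log-likelihood ratio crosses a threshold [2]. The sample complexity is roughly proportional to this threshold, so its size matters at any practical value of $\delta$.

Known thresholds grow with the size of the problem. Those based on confidence ellipsoids are linear in the dimension $d$ [3]. Those based on union bounds contain the logarithm of the number of arms or pieces [4], even for fixed designs [5, 6]. Katz-Samuels et al. [7] replace the union bound by a Gaussian width, which can still contribute a term of order $d$. Verification methods [8] avoid these terms by freezing a candidate answer before drawing the data that test it.

Tirinzoni and Degenne [1] introduced two stopping rules with memory. Both split the alternative to each answer into pieces and permanently remove any piece that the data reject. *Full* elimination updates every answer at every step. *Selective* elimination updates only the empirical answer, and was proposed to save computation. In their analysis, all rules share one threshold and full elimination has the best statistical guarantees. Lin et al. [9] later gave finite-sample bounds for selective elimination among finitely many hypotheses, again with a threshold that depends on the size of the problem.

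In this paper, we ask how large the threshold must be for each rule separately. We prove that (1) selective elimination needs no multiplicity correction under periodic sampling; (2) resets extend this to all *blind* sampling rules (Definition 1.2), with the optimal coefficient of $\log(1/\delta)$; and (3) the confidence-ellipsoid condition used in [1] is essentially necessary for full elimination. Selectivity is thus a statistical advantage as well as a computational one. In the table below, formulas are sufficient thresholds and $\Omega(d)$ is a worst-case lower bound.

| Stopping rule | Periodic sampling | Any blind sampling |
|---|---|---|
| LLR | $\log(t(t+1)/\delta)$ | $\log(t(t+1)/\delta)$ |
| Selective, with resets | $\log(t^2(t+1)/\delta)$ | $\log(t^2(t+1)/\delta)$ |
| Selective | $16\log((t+1)^3/\delta)$ | $\Omega(d)$ |
| Full | $\Omega(d)$ | $\Omega(d)$ |

The closest earlier results concern *rank verification* from a single sample. Gutmann and Maymin [10] showed that an unadjusted two-sided test between the winner and the runner-up certifies the winner. Hung and Fithian [11] extended this to a class of exponential families, and Sood [12] to top-$m$ sets of correlated Gaussians. The LLR row of the table is a routine extension of that phenomenon. Our contribution is the other three rows, where the evidence for one answer is assembled at different times.

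### 1.1 Identification in Gaussian linear bandits

Arm $k$ has a known feature $\phi_k\in\mathbb R^d$ and yields rewards $\mathcal N(\phi_k^\top\theta,1)$, where $\theta$ is unknown. The set of answers $\mathcal I$ is finite.

**Assumption 1.1** (Half-space pieces). Each answer $i$ has finitely many affine functions $g_{i,p}(\lambda)=y_{i,p}^\top\lambda-b_{i,p}$, indexed by $p\in\mathcal P(i)$, with $y_{i,p}\ne0$. The *cells*
$$C_i=\{\lambda: g_{i,p}(\lambda)>0\text{ for all }p\in\mathcal P(i)\}$$
are disjoint and cover $\mathbb R^d$ up to a null set. The parameter $\theta$ lies in a cell, whose index is the correct answer $i^\star=i^\star(\theta)$. The *pieces* of answer $i$ are the half-spaces $\{g_{i,p}\le0\}$.

This covers the three queries studied in [1]: best arm identification (BAI), top-$m$ and thresholding. In BAI, for example, $g_{i,j}(\lambda)=(\phi_i-\phi_j)^\top\lambda$ for $j\ne i$.

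At each step $t\ge1$, the stopping rule receives the rewards of a batch of pulls, possibly a single one. The first batch spans $\mathbb R^d$. Let $V_t$ be the sum of $\phi\phi^\top$ over these pulls up to step $t$. Let $\hat\theta_t$ be the least-squares estimator and $i_t=i^\star(\hat\theta_t)$ the empirical answer.

**Definition 1.2.** A sampling rule is *blind* if its sequence of pulls is independent of the noise in the rewards given to the stopping rule. It is *periodic* if it pulls the same fixed batch at every step, so that $V_t=tV_1$.

Periodic rules include uniform sampling and every fixed allocation with rational weights. Blind rules may adapt to a separate stream of observations (Section 2.1).

### 1.2 Three stopping rules

A *threshold* is a positive, nondecreasing sequence $\beta_t=o(t)$, and we set $r_t=\sqrt{2\beta_t}$. The LLR is $L_t(\hat\theta_t,\lambda)=\frac12\|\hat\theta_t-\lambda\|_{V_t}^2$. Its infimum over piece $p$ of answer $i$ is $\frac12\max\{z_t(i,p),0\}^2$, where
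$$z_t(i,p)=g_{i,p}(\hat\theta_t)/\|y_{i,p}\|_{V_t^{-1}}.$$
We say that the piece is *rejected at time $t$* if $z_t(i,p)\ge r_t$. The rules compared in [1] are the following.

- **LLR stopping** returns $i_t$ when all its pieces are rejected at time $t$.
- **Selective elimination** removes piece $p$ of answer $i$ when it is rejected at a time $s$ with $i_s=i$. It returns the first answer with no piece left.
- **Full elimination** does the same without the condition $i_s=i$. Ties are broken arbitrarily.

At a common threshold, $\tau_{\rm f.elim}\le\tau_{\rm s.elim}\le\tau_{\rm llr}$ [1, Theorem 2.4]. We call a threshold *valid* for a rule if its output $\hat\imath$ satisfies $\mathbb P_\theta(\tau<\infty,\ \hat\imath\ne i^\star(\theta))\le\delta$ for every $\theta$ in a cell. In [1], validity is obtained for all three rules from the condition
$$\mathbb P\big(\exists t:\ L_t(\hat\theta_t,\theta)\ge\beta_t\big)\le\delta.\tag{1}$$
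Under blind sampling $2L_t(\hat\theta_t,\theta)\sim\chi^2_d$, so (1) forces $\beta_t=\Omega(d)$ when $\delta\le1/2$.

## 2 Dimension-free thresholds for selective elimination

Our main result is that selective elimination does not need (1).

**Theorem 2.1.** For every query satisfying Assumption 1.1 and every periodic sampling rule, the threshold
$$\beta_t=16\log\big((t+1)^3/\delta\big)$$
is valid for selective elimination.

The proofs for this section are in Appendix B. The usual correctness argument shows that no piece containing $\theta$ is ever rejected. At this threshold that statement is false: in high dimension, such rejections can occur with probability close to one. We show instead that every wrong answer keeps at least one piece.

Consider the first visit of the estimator to a wrong cell. From then on, its conditional mean moves along a segment towards $\theta$. Call the starting point *dangerous* if every piece of the cell comes close to rejection somewhere on this segment, before the cell is out of reach. Convexity forces the dangerous points of different cells to be far apart. Gaussian isoperimetry then shows that their total probability is small, however many cells there are. Selectivity is used twice: no piece is removed before the first visit, and none after the last.

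The theorem concerns the rule as defined above, with one active set per visited answer. It does not cover the implementations in [1, Appendix B] that merge the sets of different answers.

### 2.1 Resets and blind sampling rules

We can remove both the periodicity and the factor 16 by letting old rejections expire.

**Theorem 2.2.** Let the sampling rule be blind and let $(n_s)$ be positive integers. Suppose that a rule stops at time $t$ only with answer $i_t$, and only if each piece of $i_t$ was rejected at some time $s$ with $s\le t<s+n_s$. Then its error probability is at most $\sum_{s\ge1}n_se^{-\beta_s}$.

LLR stopping has $n_s=1$, so $\log(t(t+1)/\delta)$ is valid for it. Define *selective elimination with resets* by restoring all pieces at the start of each step that is a power of two. Then $n_s=s$, and
$$\beta_t=\log\big(t^2(t+1)/\delta\big)\tag{2}$$
is valid. This rule never stops later than LLR stopping at the same threshold. Resets were used in [1] for a different purpose, namely to control elimination in the sampling rule.

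Some restriction on the sampling is natural here. Under fully adaptive designs, even one normalized linear functional of $\hat\theta_t-\theta$ can be of order $\sqrt d$ [13, Chapter 20]. However, blindness costs nothing asymptotically if, in the spirit of [8], we separate exploration from testing. Run any adaptive rule on its own observations. After each of its pulls, pull the same arm $m$ more times. Give the stopping rule only these extra rewards, together with an initial spanning batch.

**Proposition 2.3.** Let
$$H^\star=\max_{\omega\in\Delta_K}\ \inf_{\lambda\notin C_{i^\star}}\tfrac12\sum_k\omega_k\big(\phi_k^\top(\theta-\lambda)\big)^2.$$
Suppose that the adaptive rule does not depend on $\delta$ and that, for a deterministic $R(t)=o(t)$, its pull counts satisfy
$$\inf_{\lambda\notin C_{i^\star}}\tfrac12\sum_kN_t^k\big(\phi_k^\top(\theta-\lambda)\big)^2\ge tH^\star-R(t)$$
with probability at least $1-t^{-2}$ for each $t$. Take $m=\lceil\sqrt{\log(1/\delta)}\rceil$ and use selective elimination with resets and threshold (2). Then, as $\delta\to0$, the expected total number of pulls is at most $(1+o(1))\log(1/\delta)/H^\star$.

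The hypothesis is the low information regret property of [1], and the bound matches the lower bound of [2].

### 2.2 Stopping time

With these thresholds, the size of the problem matters only through the time needed to guess the answer and the information gained per step.

**Proposition 2.4.** Let the sampling be periodic. Let $H=\inf_{\lambda\notin C_{i^\star}}\frac12\|\theta-\lambda\|_{V_1}^2$, and let $t_0$ satisfy $\mathbb P(i_{t_0}=i^\star)\ge1/2$. For each rule in the table,
$$\mathbb P(\tau>t)\le\Phi\big(r_t-\sqrt{2H}(\sqrt t-\sqrt{t_0})\big)$$
whenever the argument of the standard normal distribution function $\Phi$ is negative.

In particular $\tau<\infty$ almost surely. With probability at least $1-\delta$, the rule has stopped by the first $t$ such that
$$\sqrt t\ge\sqrt{t_0}+\big(\sqrt{\beta_t}+\sqrt{\log(1/\delta)}\big)/\sqrt H.$$
For our thresholds, this time is $\widetilde O(t_0+\log(1/\delta)/H)$. The algorithm does not need to know $t_0$ or to compute a Gaussian width.

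## 3 Rules that must pay for the dimension

For full elimination, the sufficient condition (1) is essentially necessary.

**Theorem 3.1.** Let $d\ge2$ and $\eta\in(0,1)$. There are a BAI problem in $\mathbb R^d$ with at most $(9/\eta)^d+d+2$ arms and a periodic sampling rule such that every threshold valid for full elimination satisfies
$$\mathbb P\big(\exists t:\ (1-\eta)^2L_t(\hat\theta_t,\theta)>\beta_t\big)\le4\delta.$$
If $\delta<1/8$, this implies $\beta_1\ge(1-\eta)^2(d-\sqrt{2d})/2$.

The proofs for this section are in Appendix C. In the construction, every direction of noise in a hemisphere makes some suboptimal arm appear to beat all the arms above it. Full elimination records these victories even when that arm is not the empirical best. The arm later beats those below it legitimately, and is returned. Exponentially many arms are needed for this effect, since a union bound shows that $\log(Kt(t+1)/\delta)$ is valid under blind sampling.

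### 3.1 An example

The gap between the thresholds carries over to the sample complexity.

**Proposition 3.2.** Fix $\delta<1/8$ and consider the problem of Theorem 3.1 with $\eta=1/2$. For large $d$, there is a parameter $\theta$ such that:

1. selective elimination with the threshold of Theorem 2.1 has $\mathbb E_\theta[\tau]=O(d^2\log d)$;
2. full elimination with *any* valid threshold has $\mathbb E_\theta[\tau]=\Omega(d^3)$.

Both rules see the same observations and meet the same error requirement. The second bound also holds for each of the three rules when its threshold satisfies (1).

### 3.2 Necessity of resets

Finally, periodicity cannot simply be dropped from Theorem 2.1.

**Proposition 3.3.** Let $d\ge2$ and suppose that $\mathbb P(\chi^2_{d-1}>2\beta_1)>2\delta$. There are a query in $\mathbb R^d$ satisfying Assumption 1.1 and a deterministic sampling rule for which $(\beta_t)$ is not valid for selective elimination without resets.

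## 4 Conclusion

We showed that stopping rules which are ordered at a common threshold can need very different thresholds. Full elimination can require a whole confidence ellipsoid. Selective elimination needs no multiplicity correction under periodic sampling and, with resets, under any blind sampling.

We do not know whether the constant 16 in Theorem 2.1 can be lowered to 1. It also remains open which adaptive rules allow dimension-free thresholds when the same observations are used for sampling and for testing.

## A Gaussian measure of separated sets

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $B$ the open unit ball. The Gaussian isoperimetric inequality [14, 15] states that, for every Borel set $A$ and every $h>0$,
$$\gamma(A+hB)\ge\Phi\big(\Phi^{-1}(\gamma(A))+h\big).\tag{3}$$

**Lemma A.1.** Let $0<h\le\rho$. Let $(A_i)$ be finitely many Borel sets at pairwise distance at least $2h$, each with $\gamma(A_i)\le\Phi(-\rho)$. Then
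$$\sum_i\gamma(A_i)\le\frac{\Phi(-\rho)}{\Phi(h-\rho)}\le e^{-\rho h+h^2/2}.$$

*Proof.* Discard null sets and write $\gamma(A_i)=\Phi(-\rho_i)$ with $\rho_i\ge\rho$. Since $\Phi$ is log-concave, $x\mapsto\Phi(-x)/\Phi(h-x)$ is nonincreasing. By (3),
$$\gamma(A_i)\le\frac{\Phi(-\rho_i)}{\Phi(h-\rho_i)}\gamma(A_i+hB)\le\frac{\Phi(-\rho)}{\Phi(h-\rho)}\gamma(A_i+hB).$$
The sets $A_i+hB$ are disjoint, so summing gives the first inequality. The second holds because $e^{x^2/2}\Phi(-x)$ is decreasing. ∎

## B Proofs of Section 2

Throughout, we let the sampling continue after the stopping time.

### B.1 Proof of Theorem 2.1

We start with the geometric step. Take coordinates in which $\theta=0$, and scale each $g_{i,p}$ so that $\|y_{i,p}\|=1$. Fix $a>0$. For $i\ne i^\star$ and $x\in C_i$, let
$$D_x(v)=\operatorname{dist}(vx,C_i),\qquad v\in[0,1].$$
This function is continuous, convex and nonnegative, with $D_x(1)=0$, so it is nonincreasing. Also $D_x(0)>0$, because $0$ lies in the open cell $C_{i^\star}$. Hence there is a unique $v_x\in(0,1)$ such that
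$$D_x(v_x)=a\sqrt{v_x},$$
and $x\mapsto v_x$ is Borel. The dangerous points of cell $i$ form the set
$$A_i=\big\{x\in C_i:\ \text{for every }p,\ \ g_{i,p}(x)\ge3a\ \text{ or }\ g_{i,p}(v_xx)\ge3a\sqrt{v_x}\big\}.$$

**Lemma B.1.** $\sum_{i\ne i^\star}\gamma(A_i)\le e^{-a^2/2}$.

*Proof.* **Each set is small.** Since $0\notin C_i$, some $p$ has $g_{i,p}(0)\le0$. For this piece, $g_{i,p}(v_xx)\le v_xg_{i,p}(x)$. Either alternative in the definition of $A_i$ therefore gives $g_{i,p}(x)\ge3a$, and hence $y_{i,p}^\top x\ge3a$. Thus $\gamma(A_i)\le\Phi(-3a)$.

**The sets are separated.** Let $x\in A_i$ and $x'\in A_j$ with $i\ne j$. By symmetry, assume $v_x\ge v_{x'}$. Put $q=\sqrt{v_x}$ and $\alpha=q/(1+q)$, so that
$$q=\alpha+(1-\alpha)v_x,\qquad(1-\alpha)q=\alpha.$$
For every $p\in\mathcal P(i)$,
$$g_{i,p}(qx)=\alpha\, g_{i,p}(x)+(1-\alpha)\,g_{i,p}(v_xx).$$
We have $g_{i,p}(x)>0$. We also have $g_{i,p}(v_xx)\ge-aq$, since $v_xx$ is at distance $aq$ from $C_i$. If $g_{i,p}(x)\ge3a$, it follows that $g_{i,p}(qx)\ge2a\alpha$. If $g_{i,p}(v_xx)\ge3aq$, it follows that $g_{i,p}(qx)\ge3a\alpha$. Hence $qx+2a\alpha B\subseteq C_i$, and
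$$\operatorname{dist}(qx,C_j)\ge2a\alpha.$$

On the other hand, $D_{x'}(v_x)\le D_{x'}(v_{x'})=a\sqrt{v_{x'}}\le aq$. By convexity,
$$\operatorname{dist}(qx',C_j)=D_{x'}(q)\le(1-\alpha)aq=a\alpha.$$
Therefore $q\|x-x'\|\ge a\alpha$, which gives $\|x-x'\|\ge a/(1+q)\ge a/2$.

Lemma A.1 with $\rho=3a$ and $h=a/4$ now bounds the sum by $e^{-23a^2/32}\le e^{-a^2/2}$. ∎

*Proof of Theorem 2.1.* Let $a_t=\sqrt{2\log((t+1)^3/\delta)}$, so that $r_t=4a_t$. By periodicity, $S_t=tV_1^{1/2}(\hat\theta_t-\theta)$ is a random walk with standard Gaussian increments.

Fix $s\ge1$. Use the coordinates $\lambda\mapsto\sqrt s\,V_1^{1/2}(\lambda-\theta)$, normalize the pieces as above, and define $v_x$ and $A_i$ with $a=a_s$. The estimator becomes $Y_t=\sqrt s\,S_t/t$, and $Y_s\sim\gamma$. For $t\ge s$ and $v=s/t$,
$$Y_t=vY_s+\frac{\sqrt s}{t}(S_t-S_s),\qquad z_t(i,p)=\frac{g_{i,p}(vY_s)}{\sqrt v}+\frac{y_{i,p}^\top(S_t-S_s)}{\sqrt t}.\tag{4}$$

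Let $F_s$ be the event that $i_s\ne i^\star$ and that every piece of $i_s$ is rejected at some time $t\ge s$ with $i_t=i_s$. If selective elimination returns a wrong answer, then $F_s$ occurs for the first time $s$ at which that answer is empirical. It therefore suffices to bound $\sum_s\mathbb P(F_s)$.

By Lemma B.1, $Y_s$ is dangerous with probability at most $e^{-a_s^2/2}$. Now condition on $Y_s=x\in C_i\setminus A_i$ with $i\ne i^\star$, and set $T=s/v_x$. The increments of $S$ after time $s$ are independent of $Y_s$.

**The cell is unlikely to be visited after time $T$.** Let $e$ be the unit vector pointing from $v_xx$ to its projection on $\overline{C_i}$. By convexity,
$$e^\top(c-v_xx)\ge a_s\sqrt{v_x}\qquad\text{for all }c\in C_i.$$
Taking $c=x$ shows that $e^\top x>0$. Suppose that $Y_t\in C_i$ for some $t\ge T$. Then $s/t\le v_x$, so taking $c=Y_t$ and using (4) gives
$$e^\top(S_t-S_s)\ge a_st/\sqrt T.$$
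Consequently, the nonnegative martingale
$$M_t=\exp\Big(\frac{a_s}{\sqrt T}\,e^\top(S_t-S_s)-\frac{a_s^2(t-s)}{2T}\Big),\qquad M_s=1,$$
reaches at least $e^{a_s^2t/(2T)}\ge e^{a_s^2/2}$. By Ville's maximal inequality, this has probability at most $e^{-a_s^2/2}$.

**One piece is unlikely to be rejected before time $T$.** Since $x\notin A_i$, there is a piece $p$, determined by $x$, for which $g_{i,p}(vx)-3a_s\sqrt v$ is negative at both $v=v_x$ and $v=1$. This function of $v$ is convex, so it is negative on all of $[v_x,1]$. By (4), rejecting $p$ at a time $t\in[s,T]$ requires
$$y_{i,p}^\top(S_t-S_s)/\sqrt t>4a_t-3a_s\ge a_t.$$
This is impossible for $t=s$. For $t>s$, the left side is a centered Gaussian with variance at most one, so the probability is at most $e^{-a_t^2/2}$.

**Conclusion.** On $F_s$, the piece $p$ is rejected while the estimator is in $C_i$, so one of the two preceding events occurs. Hence
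$$\mathbb P(F_s)\le2e^{-a_s^2/2}+\sum_{t>s}e^{-a_t^2/2}.$$
Summing over $s$,
$$\sum_{s\ge1}\mathbb P(F_s)\le\sum_{t\ge1}(t+1)e^{-a_t^2/2}=\sum_{t\ge1}\frac{\delta}{(t+1)^2}\le\delta.\qquad∎$$

### B.2 Proof of Theorem 2.2

By conditioning on the sequence of pulls, we may assume that it is deterministic. Let $p_t$ be the first minimizer of $z_t(i_t,\cdot)$, that is, the piece closest to the estimator, and let $Z_t=z_t(i_t,p_t)>0$.

**Lemma B.2.** For all $s\le t$ and $r>0$,
$$\mathbb P\big(i_t\ne i^\star,\ z_s(i_t,p_t)\ge r\big)\le e^{-r^2/2}.$$

*Proof.* We first prove the polyhedral form of rank verification [10, 12]:
$$\mathbb P(i_t\ne i^\star,\ Z_t\ge\rho)\le2\Phi(-\rho)\qquad\text{for all }\rho>0.\tag{5}$$
In the coordinates $\lambda\mapsto V_t^{1/2}(\lambda-\theta)$, the estimator has law $\gamma$ and $z_t(i,p)$ is its signed distance to the boundary of the piece. For $i\ne i^\star$, let $A'_i$ be the set where all the signed distances of answer $i$ are at least $\rho$. Then $A'_i+\rho B\subseteq C_i$, so these sets are at pairwise distance at least $2\rho$. Some piece of $i$ contains the origin, so $\gamma(A'_i)\le\Phi(-\rho)$. Lemma A.1 with $h=\rho$ gives (5).

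Next, $\operatorname{Cov}(\hat\theta_s,\hat\theta_t)=V_t^{-1}$. Thus $\hat\theta_s-\hat\theta_t$ is independent of $\hat\theta_t$ and has law $\mathcal N(0,V_s^{-1}-V_t^{-1})$. Given $\hat\theta_t$, the variable $z_s(i_t,p_t)$ therefore has the law of
$$\varrho Z_t+\sqrt{1-\varrho^2}\,G,\qquad\varrho=\frac{\|y_{i_t,p_t}\|_{V_t^{-1}}}{\|y_{i_t,p_t}\|_{V_s^{-1}}}\in(0,1],$$
where $G$ is an independent standard Gaussian. By Cauchy–Schwarz, this is at most $\sqrt{Z_t^2+G^2}$, whatever the value of $\varrho$.

By (5), $Z_t\mathbf 1\{i_t\ne i^\star\}$ is stochastically dominated by the absolute value of a standard Gaussian. The probability in the lemma is therefore at most $\mathbb P(\chi_2^2\ge r^2)=e^{-r^2/2}$. ∎

*Proof of Theorem 2.2.* An error at time $t$ requires $i_t\ne i^\star$ and $z_s(i_t,p_t)\ge r_s$ for some $s$ with $s\le t<s+n_s$. By Lemma B.2, each pair $(s,t)$ contributes at most $e^{-\beta_s}$. There are $n_s$ such pairs for each $s$. ∎

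### B.3 Proof of Proposition 2.3

Fix $\varepsilon>0$ and let $t_\delta=\lceil(1+\varepsilon)\log(1/\delta)/(mH^\star)\rceil$, which tends to infinity as $\delta\to0$. For $t\ge t_\delta$,
$$\beta_t\le mtH^\star/(1+\varepsilon)+\log(t^2(t+1)).$$
Condition on the pulls. On the event in the hypothesis, each $z_t(i^\star,p)$ is Gaussian with unit variance and mean at least $\sqrt{2m(tH^\star-R(t))}$. For small $\delta$ and all $t\ge t_\delta$, this mean exceeds $r_t+c\sqrt t$, where $c>0$ does not depend on $\delta$.

The rule has stopped by time $t$ if all pieces of $i^\star$ are rejected at that time. Hence, for $t\ge t_\delta$,
$$\mathbb P(\tau>t)\le t^{-2}+|\mathcal P(i^\star)|\,e^{-c^2t/2},$$
and $\mathbb E[\tau]\le t_\delta+O(1)$. The total number of pulls is at most $d+(m+1)\tau$. Since $m\to\infty$ and $m=o(\log(1/\delta))$, letting $\delta\to0$ and then $\varepsilon\to0$ proves the claim. ∎

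### B.4 Proof of Proposition 2.4

Use the coordinates $\lambda\mapsto V_1^{1/2}(\lambda-\theta)$, in which $\sqrt t\,\hat\theta_t\sim\gamma$. The convex set $C=C_{i^\star}$ contains $\sqrt{2H}B$, and $\gamma(\sqrt{t_0}\,C)\ge1/2$. Let $h=\sqrt{2H}(\sqrt t-\sqrt{t_0})-r_t>0$. By convexity,
$$\sqrt t\,C=\sqrt{t_0}\,C+(\sqrt t-\sqrt{t_0})C\supseteq\sqrt{t_0}\,C+(h+r_t)B.$$
By (3), $\sqrt t\,\hat\theta_t\in\sqrt{t_0}\,C+hB$ with probability at least $\Phi(h)$. On this event, $\sqrt t\,\hat\theta_t+r_tB\subseteq\sqrt t\,C$. Thus $i_t=i^\star$ and all its pieces are rejected at time $t$, so each of the rules has stopped. ∎

## C Proofs of Section 3

We use the standard fact that a valid rule rarely stops at a tie.

**Lemma C.1.** Let the sampling be deterministic and the threshold valid. If $\theta^0$ lies in the closures of two distinct cells $C_i$ and $C_j$, then $\mathbb P_{\theta^0}(\tau<\infty)\le2\delta$.

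*Proof.* The law of the first $n$ steps is continuous in $\theta$ for the total variation distance. Approaching $\theta^0$ from $C_i$ gives $\mathbb P_{\theta^0}(\tau\le n,\ \hat\imath\ne i)\le\delta$, and likewise for $j$. Add the two bounds and let $n\to\infty$. ∎

### C.1 Proof of Theorem 3.1

**The arms.** Let $u=(1,\dots,1)/\sqrt d$ and let $w\perp u$ be a unit vector. Let $y_1,\dots,y_N$ be a maximal $\eta/4$-separated subset of
$$U=\{y:\|y\|=1,\ u^\top y\ge\eta/8\}.$$
A volume comparison gives $N\le(9/\eta)^d$. Every unit vector $y$ with $u^\top y\ge0$ is within $\arcsin(\eta/8)\le\eta/4$ of $U$, hence within $\eta/2$ of some $y_j$.

Set $\varepsilon=\eta/(16\sqrt d)$. The arms are
$$\psi_\pm=\pm\varepsilon^{N+1}w,\qquad\phi_j=\varepsilon^{N+1-j}y_j\quad(1\le j\le N),\qquad e_1,\dots,e_d.$$
Each step pulls every basis arm $e_k$ once. Then $V_t=tI$, and $\xi_t=\sqrt t(\hat\theta_t-\theta)$ satisfies $L_t(\hat\theta_t,\theta)=\|\xi_t\|^2/2$. The law of the process $(\xi_t)$ does not depend on $\theta$.

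Take $\theta^0=-cu$ with $c>0$. Since $\varepsilon<\min\{\eta/8,1/\sqrt d\}$, the means are ordered as
$$0=\psi_\pm^\top\theta^0>\phi_1^\top\theta^0>\dots>\phi_N^\top\theta^0>e_k^\top\theta^0.$$
A small perturbation along $\pm w$ makes $\psi_\pm$ the unique best arm, so Lemma C.1 applies to $\theta^0$.

Every arm $\phi$ ranked above $\phi_j$ has $\|\phi\|\le\varepsilon\|\phi_j\|$. The unit normal $(\phi_j-\phi)/\|\phi_j-\phi\|$ is therefore within $2\varepsilon\le\eta/2$ of $y_j$.

**Large noise forces a stop.** Consider the event
$$E_c=\big\{\exists t:\ u^\top\xi_t\ge0,\ \ (1-\eta)\|\xi_t\|-c\sqrt t\ge r_t\big\}.$$
At such a time $t$, choose $y_j$ within $\eta/2$ of $\xi_t/\|\xi_t\|$. For every arm ranked above $\phi_j$, the corresponding unit normal $\nu$ is within $\eta$ of $\xi_t/\|\xi_t\|$. The statistic of that piece is
$$\nu^\top\xi_t+\sqrt t\,\nu^\top\theta^0\ge(1-\eta)\|\xi_t\|-c\sqrt t\ge r_t,$$
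so full elimination removes it.

The remaining pieces of $\phi_j$ correspond to arms with strictly smaller means. Almost surely, their statistics grow like positive multiples of $\sqrt t$, while $r_t=o(\sqrt t)$. They are eventually removed as well. Thus $\tau<\infty$ almost surely on $E_c$, and Lemma C.1 gives $\mathbb P(E_c)\le2\delta$.

Letting $c\downarrow0$ and using the symmetry $(\xi_t)\mapsto(-\xi_t)$, we obtain
$$\mathbb P\big(\exists t:\ (1-\eta)\|\xi_t\|>r_t\big)\le4\delta.$$
This is the first claim. The second follows by taking $t=1$, since Cantelli's inequality gives $\mathbb P(\chi_d^2>d-\sqrt{2d})\ge1/2$. ∎

### C.2 Proof of Proposition 3.2

Let $d\ge256$ and $\theta=-u+w/d$. The piece comparing $\psi_+$ with $\psi_-$ is at signed distance $1/d$ from $\theta$. For any other arm $\phi$, the unit normal of the piece comparing $\psi_+$ with $\phi$ is within $2\varepsilon$ of $-\phi/\|\phi\|$. The signed distance to that piece is therefore at least
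$$\min\Big\{\frac1{16},\frac1{\sqrt d}\Big\}-\frac1d-4\varepsilon\ge\frac1{2\sqrt d}.$$
So $\psi_+$ is the best arm and $H=1/(2d^2)$.

**Selective elimination.** Take $t_0=16d^2$. Markov's inequality applied to the squared error gives $\mathbb P(\|\hat\theta_{t_0}-\theta\|\ge1/(2\sqrt d))\le1/4$. Also $\mathbb P(w^\top\hat\theta_{t_0}\le0)=\Phi(-4)<1/4$. Hence Proposition 2.4 applies with this $t_0$.

For a large absolute constant $C$ and all $t\ge Cd^2\log(d/\delta)$, we have $r_t+4\le\sqrt t/(2d)$. For these $t$,
$$\mathbb P(\tau>t)\le\Phi\big(r_t+4-\sqrt t/d\big)\le e^{-t/(8d^2)}.$$
Summing gives $\mathbb E[\tau]=O(d^2\log(d/\delta))$.

**Full elimination.** Theorem 3.1 gives $\beta_1\ge d/16$, so $r_t\ge\sqrt{d/8}$ for all $t$. Let $n=\lfloor d^3/32\rfloor$. Returning $\psi_+$ by time $n$ requires rejecting its piece against $\psi_-$, that is, $\sqrt t/d+w^\top\xi_t\ge r_t$ for some $t\le n$. This forces $w^\top\xi_t\ge\sqrt{d/32}$. Any other output is an error, so
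$$\mathbb P(\tau\le n)\le\delta+ne^{-d/64}\le1/2$$
for large $d$. Hence $\mathbb E[\tau]\ge n/2$.

Condition (1) also implies validity and $\beta_1\ge d/16$. The same argument therefore applies to all three rules under (1). ∎

### C.3 Proof of Proposition 3.3

The arms are the canonical basis, and we write parameters as $(x,v)\in\mathbb R^{d-1}\times\mathbb R$. The first step pulls each arm once. All probabilities are under $\theta^0=0$. Let $\hat x_t$ be the estimate of $x$ at time $t$, and let $\bar v_n$ be the mean of the first $n$ rewards of the last arm.

**Directions.** Take a sufficiently fine finite net $y_1,\dots,y_N$ of the unit sphere of $\mathbb R^{d-1}$. By hypothesis, $\mathbb P(\max_iy_i^\top\hat x_1>r_1)>2\delta$, and the maximizer is almost surely unique. So there are $\kappa,\varepsilon>0$ such that, with probability greater than $2\delta+3\varepsilon$, some $i$ satisfies
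$$y_i^\top\hat x_1>r_1,\qquad y_i^\top\hat x_1>(1+\kappa)\,y_j^\top\hat x_1\quad\text{for all }j\ne i.\tag{6}$$

**Intervals.** Almost surely, $\bar v_n$ tends to zero and is positive infinitely often. Start with $b_1=1$. Given $b_i$, choose $a_i\in(0,b_i)$ so that $(\bar v_n)$ visits $(a_i,b_i)$ with probability at least $1-\varepsilon/(2N)$, and put $b_{i+1}=a_i/2$. For some $n_0$, all $N$ intervals are visited within the first $n_0$ terms with probability at least $1-\varepsilon$. Let $\Delta>0$ be the smallest gap between two of the intervals.

**Cells.** For $\zeta>0$ and $D=\kappa\zeta\Delta/2$, define $C_i$ by the inequalities
$$y_i^\top x+\zeta(v-a_i)>0,\qquad y_i^\top x+\zeta(b_i-v)>0,\tag{7}$$
$$y_i^\top x-(1+\kappa)\,y_j^\top x+D>0\qquad(j\ne i).\tag{8}$$
These cells are disjoint. Indeed, at a point of $C_i\cap C_j$, (7) gives $(y_i+y_j)^\top x>\zeta\Delta$, while (8) gives $(y_i+y_j)^\top x<2D/\kappa=\zeta\Delta$.

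To complete the query, consider the arrangement formed by all these hyperplanes and $\{v=0\}$. Make each of its open cells outside $\bigcup_iC_i$ a separate answer. The origin lies outside every $\overline{C_i}$ and on $\{v=0\}$, so it belongs to the closures of two cells.

**The rule stops too often.** Choose $\zeta$ small. By (6), with probability greater than $2\delta+2\varepsilon$, some $i\le N$ is the empirical answer at time 1 and both its pieces (7) are removed at that time.

From step 2 to step $T$, pull the first $d-1$ arms in turn. Then pull the last arm $n_0-1$ times, and afterwards all arms in turn. At time $T+n-1$, for $n\le n_0$, the estimator is $(\hat x_T,\bar v_n)$. As $T\to\infty$, $\hat x_T\to0$ in probability.

If $\bar v_n\in(a_i,b_i)$, then $(0,\bar v_n)$ lies in the open set $C_i$. Moreover, the statistics of the pieces (8) grow like positive multiples of $\sqrt T$, while $r_{T+n_0}=o(\sqrt T)$. So for large $T$, outside an event of probability $\varepsilon$, every such visit makes $i$ the empirical answer and removes all its pieces (8).

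Intersecting the three events, selective elimination stops with probability greater than $2\delta$. By Lemma C.1, the threshold is not valid. ∎
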